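# THE SHARP THRESHOLD FOR UNIFORM LINEAR CONVERGENCE OF DETERMINISTIC METHODS UNDER MYSOVSKIKH AND CENTER-LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $\|F'(x)^{-1}\|\le\lambda$ and $\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|$ on a ball about $x_0$ of radius larger than $\lambda\|F(x_0)\|$. Put $h=\lambda^2L_0\|F(x_0)\|$. For $h<2$ we solve $F(x)=0$ in any Banach space by a linearly convergent iteration that uses only $F'(x_0)$ and values of $F$. Thus the constant of Mysovskikh and Polyak survives the loss of the Lipschitz condition, provided the method is changed. The constant is optimal: in infinite-dimensional Hilbert space no deterministic method has a linear worst-case rate for $h\ge2$, even if it sees derivatives of all orders. For large $h$ the worst-case error does not even tend to zero.

**Keywords:** semilocal convergence, center-Lipschitz condition, Mysovskikh's theorem, continuation, lower complexity bounds.

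## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be an open ball centered at $x_0$, and let $F:D\to Y$ be Fréchet-differentiable. We wish to compute a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

The standard tool is the iteration

$$x_{n+1}=x_n-a_nF'(x_n)^{-1}F(x_n). \tag{1.2}$$

It is Newton's method for $a_n=1$ and a damped Newton method for $0<a_n<1$. Freezing the derivative at $x_0$ gives the modified Newton method. Throughout, we assume Mysovskikh's condition: $F'(x)$ is invertible and

$$\|F'(x)^{-1}\|\le\lambda\quad\text{for each }x\in D. \tag{1.3}$$

Suppose also that $D$ is large enough and that

$$\|F'(x)-F'(y)\|\le L\|x-y\|\quad\text{for each }x,y\in D. \tag{1.4}$$

Then Newton's method converges whenever $\lambda^2L\|F(x_0)\|<2$. This is Mysovskikh's theorem [10], which Polyak [13] extended to general one-step methods. Damping removes the restriction on $\|F(x_0)\|$ altogether [13], [14].

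Argyros and George [2] replaced (1.4) in Polyak's analysis by the center-Lipschitz condition

$$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|\quad\text{for each }x\in D. \tag{1.5}$$

The relevant quantity is then

$$h=\lambda^2L_0\|F(x_0)\|. \tag{1.6}$$

Their criterion requires $h<0.112$. Somewhat larger constants are known, and they need (1.3) only at $x_0$. Newton's method converges for $h\le0.168$ [7], a value that has since been raised slightly, and the modified Newton method converges for $h<1/2$ [10].

Is the drop from 2 caused by the weaker hypothesis, or by the choice of method? In other words, *for which $h$ do (1.3) and (1.5) allow some iteration to converge at a guaranteed linear rate?*

For deterministic methods in general Banach spaces, the answer is: exactly for $h<2$.

- For $h<2$ we construct such an iteration (Theorem 2.1). Its cost does not depend on the spaces, on $\|F'(x_0)\|$, or on any modulus of continuity of $F'$. Newton's method and the modified Newton method can both cycle for every $h>1$.
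- For $h\ge2$ no deterministic method has a linear worst-case rate in infinite-dimensional Hilbert space. For $h>2$ its worst-case error is at least a negative power of the number of evaluations, and for large $h$ it stays bounded away from zero (Theorem 2.4).

The constant 2 has a simple origin. If $\lambda\|F'(x)-F'(x_0)\|<2$, then every point of the segment from $F'(x_0)$ to $F'(x)$ is at distance less than $1/\lambda$ from an endpoint, and is therefore invertible. Our method works its way along this segment.

Nested contractions along a homotopy were used by Gaponenko [5] for monotone operators. Alacaoglu, Kim and Wright [1] treat nonmonotone Euclidean problems by a two-level scheme, provided the product of the Lipschitz constant and the cohypomonotonicity modulus is below 1. The bounds $\|F'-I\|\le r$ and $\|F'^{-1}\|\le1$ give the values $1+r$ and $r^2/2-1$ for these quantities, so that criterion stops short of $r=1.66$. Lower bounds in terms of $L$ are given in [15] for Gauss–Newton-type methods. Jang and Ryu [8] show that higher derivatives do not help for contractions. Our lower bounds use Nemirovsky's adaptive choice of an orthonormal system [12] and the classical device of slow logarithmic spirals (see [4]). We have not found the threshold for (1.3) and (1.5) in the literature.

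Section 2 contains the method and the main theorems. Section 3 contains the examples that prove the lower bounds.

## 2. Semilocal Convergence

We write $U(x,\rho)$ for the open ball with center $x$ and radius $\rho$. Put

$$J=F'(x_0),\qquad F_t(x)=tF(x)+(1-t)Jx\quad(0\le t\le1).$$

For $\delta\in(0,1)$ define

$$N=\Big\lceil\frac3\delta\Big\rceil,\qquad K=\Big\lceil\frac{\ln(2/\delta)}{\ln(6/5)}\Big\rceil,\qquad n_0=\Big\lceil\frac{106}{\delta^2}\Big\rceil,$$

$$m_j=\min\Big\{1,\frac\delta2\Big(\frac65\Big)^j\Big\},\qquad t_j=1-\frac{1-m_j}{2-\delta}\qquad(0\le j\le K).$$

Thus $t_0=1/2$ and $t_K=1$. We define an approximate solution $S_j(x,y)$ of the equation $F_{t_j}(u)=y$ recursively. Starting from $u=x$, the point $S_0(x,y)$ is the result of $N$ steps

$$u\leftarrow u-J^{-1}\big(F_{1/2}(u)-y\big), \tag{2.1}$$

and $S_{j+1}(x,y)$ is the result of two steps

$$u\leftarrow S_j\big(u,\;y-F_{t_{j+1}}(u)+F_{t_j}(u)\big). \tag{2.2}$$

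The method is

$$x_{n+1}=S_K(x_n,y_{n+1}),\qquad y_n=\max\{0,\,1-n/n_0\}\,F(x_0). \tag{2.3}$$

Each step (2.1) needs one new value of $F$ and one linear solve with $J$. Since $\ln2/\ln(6/5)<4$, one step of (2.3) contains

$$2^KN\le128\,\delta^{-5} \tag{2.4}$$

such steps.

**Theorem 2.1.** *Let $h$ be given by (1.6) and let $\delta\in(0,1)$. Suppose that*

(i) *$h\le2-2\delta$;*

(ii) *$F$ is Fréchet-differentiable on $D=U(x_0,\rho)$, where $\rho=\lambda\|F(x_0)\|+\delta/(\lambda L_0)$;*

(iii) *conditions (1.3) and (1.5) hold.*

*Then (2.3) is well defined, and all its intermediate points lie in $D$. It converges to a solution $x^*$ of (1.1) with $\|x^*-x_0\|\le\lambda\|F(x_0)\|$. For each $n\ge n_0$,*

$$\|x_n-x^*\|\le\lambda\|F(x_n)\|\le\frac{\lambda\|F(x_0)\|}{3n_0}\,4^{n_0-n}. \tag{2.5}$$

*Proof.* Multiply the norm of $X$ by $\lambda L_0$ and the norm of $Y$ by $\lambda^2L_0$. We may then assume that $\lambda=L_0=1$, $\|F(x_0)\|=h$ and $\rho=h+\delta\le2-\delta$. Put $g(x)=F(x)-Jx$. By (1.5), $g$ is $(2-\delta)$-Lipschitz on $D$. Also $\|v\|\le\|Jv\|$ for all $v\in X$.

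*Step 1. A branch of the inverse.* Write $F_t'=J+tg'$ for $t\le1/2$, and $F_t'=F'-(1-t)g'$ for $t\ge1/2$. This gives

$$\|F_t'(x)v\|\ge\tfrac\delta2\|v\|\qquad(x\in D,\ v\in X,\ 0\le t\le1). \tag{2.6}$$

We first show that $F$ is a local homeomorphism. This needs proof, since $F'$ may be discontinuous.

Suppose that $F_t$ is a local homeomorphism, as is the case for $t=0$. Let $\varphi$ be a local inverse of $F_t$, defined on a ball. By (2.6), at each point $y$ of this ball,

$$\limsup_{y'\to y}\frac{\|\varphi(y')-\varphi(y)\|}{\|y'-y\|}\le\frac2\delta .$$

The ball is convex, so $\varphi$ is $(2/\delta)$-Lipschitz. If $|t'-t|\le\delta/8$, then $F_{t'}\circ\varphi=I+(t'-t)\,g\circ\varphi$ is the identity plus a contraction. It is therefore a homeomorphism onto an open set, and $F_{t'}$ is a local homeomorphism. Finitely many such steps reach $t=1$.

We now use the ray-lifting theorem of John [9]: a local homeomorphism $F:U(x_0,\rho)\to Y$ satisfying

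$$\liminf_{u\to x}\frac{\|F(u)-F(x)\|}{\|u-x\|}\ge1$$

at every point has a continuous right inverse $\psi:U(F(x_0),\rho)\to U(x_0,\rho)$ with $\psi(F(x_0))=x_0$.

The argument used for $\varphi$ shows that $\psi$ is 1-Lipschitz. Its range $V$ is open, because $\psi$ agrees locally with local inverses of $F$. The point $x^*=\psi(0)$ solves (1.1), and $\|x^*-x_0\|\le h$.

For $u,u'\in V$ we have $\|F(u)-F(u')\|\ge\|u-u'\|$. Since $F_{t_j}=F-(1-t_j)g=J+t_jg$ and $m_j\ge\delta/2$, it follows that

$$m_j\|u-u'\|\le\|F_{t_j}(u)-F_{t_j}(u')\|,\qquad \|J(u-u')\|\le\frac5\delta\|F_{t_j}(u)-F_{t_j}(u')\|. \tag{2.7}$$

*Step 2. Staying on the branch.* Put $B(x,r)=\{u:\|J(u-x)\|\le r\}$. We claim that

$$x\in V,\quad \|F(x)-F(x_0)\|+3r<\rho\quad\Longrightarrow\quad B(x,r)\subseteq V. \tag{2.8}$$

Let $C$ be the closed ball about $F(x_0)$ of radius $\|F(x)-F(x_0)\|+3r$. The set $\psi(C)$ lies in a closed ball contained in $D$. In that ball it is defined by the conditions $F(z)\in C$ and $\psi(F(z))=z$, so it is closed.

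For $z\in B(x,r)\cap D$ we have $\|F(z)-F(x)\|\le\|J(z-x)\|+2\|z-x\|\le3r$. Hence $B(x,r)\cap V=B(x,r)\cap\psi(C)$. This set is nonempty, and it is both open and closed in the convex set $B(x,r)$. This proves (2.8).

*Step 3. The inner solvers.* We prove the following by induction on $j$.

> Let $x\in V$ and $\beta=\|F_{t_j}(x)-y\|$, and suppose that $B(x,13\beta/\delta)\subseteq V$. Then all points produced in computing $S_j(x,y)$ lie in $B(x,13\beta/\delta)$, and $\|F_{t_j}(S_j(x,y))-y\|\le\beta/4$.

Let $j=0$. Consecutive points of (2.1) satisfy

$$F_{1/2}(u_{i+1})-y=\tfrac12\big(g(u_{i+1})-g(u_i)\big).$$

By induction on $i$, the $i$-th residual is at most $(1-\delta/2)^i\beta$, and $\|J(u_i-x)\|\le2\beta/\delta$. The assertion follows from $(1-\delta/2)^N\le e^{-3/2}<1/4$.

Assume the assertion for $j$, and let $\beta=\|F_{t_{j+1}}(x)-y\|$. The first step (2.2) gives $u_1=S_j(x,y')$, where $y'=y-(t_{j+1}-t_j)g(x)$. Here $\|F_{t_j}(x)-y'\|=\beta$, so the induction hypothesis applies. It gives $\|F_{t_j}(u_1)-F_{t_j}(x)\|\le5\beta/4$. By (2.7),

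$$\|u_1-x\|\le\frac{5\beta}{4m_j},\qquad\|J(u_1-x)\|\le\frac{25\beta}{4\delta}.$$

Now

$$F_{t_{j+1}}(u_1)-y=F_{t_j}(u_1)-y'+(t_{j+1}-t_j)\big(g(u_1)-g(x)\big),$$

and $(t_{j+1}-t_j)(2-\delta)=m_{j+1}-m_j\le m_j/5$. The new residual $\beta_1$ is therefore at most $\beta/4+\beta/4=\beta/2$.

Since $25/4+13/2<13$, we have $B(u_1,13\beta_1/\delta)\subseteq B(x,13\beta/\delta)$. So the same argument applies to the second step (2.2), which halves the residual again. The induction is complete.

*Step 4. The outer iteration.* Put $\varepsilon=h/n_0$, so that $\varepsilon<\delta^2/53$. We claim that $x_n\in V$ and $\|F(x_n)-y_n\|\le\varepsilon/3$ for all $n$. This is clear for $n=0$. If it holds for $n$, then $\beta=\|F(x_n)-y_{n+1}\|\le4\varepsilon/3$, and

$$\|F(x_n)-F(x_0)\|+3\cdot\frac{13\beta}{\delta}\le h+\frac\varepsilon3+\frac{52\varepsilon}{\delta}<h+\delta=\rho .$$

By (2.8), Step 3 applies with $j=K$, and it gives the claim for $n+1$.

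For $n\ge n_0$ we have $y_n=0$, so Step 3 gives $\|F(x_{n+1})\|\le\|F(x_n)\|/4$. Finally, $\|x_n-x^*\|\le\|F(x_n)\|$ because both points lie in $V$. This proves (2.5). □

**Remark 2.2.** If $h<2$ and (1.3), (1.5) hold on any ball of radius larger than $\lambda\|F(x_0)\|$, the theorem applies with a small enough $\delta$. Condition (1.5) was used only through the bound $\lambda\|F'(x)-J\|\le2-\delta$. The numerical constants have not been tuned for practical use. Invertibility of the derivative is essential to the proof, whereas [2] and [13] also allow merely surjective derivatives.

Argyros and George [2, Remark 2.2] propose using a center-Lipschitz iteration as a predictor when $L$ is finite but large. This can now be done throughout the range $h<2$.

**Corollary 2.3.** *Under the hypotheses of Theorem 2.1, suppose that (1.4) holds with $L\ge L_0$. Put $n_1=n_0+\lceil\log_4(L/L_0)\rceil$. Then the Newton iterates $w_k$ starting from $w_0=x_{n_1}$ remain in $D$, and*

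$$\|w_k-x^*\|\le\frac{2}{\lambda L}\,2^{-2^k}.$$

*Proof.* Normalize as before. By (2.5), $L\|F(w_0)\|\le\varepsilon/3<1$. Newton steps within $D$ satisfy

$$\|F(w_{k+1})\|\le\tfrac L2\|F(w_k)\|^2,\qquad\|J(w_{k+1}-w_k)\|\le3\|F(w_k)\|.$$

By induction, $w_k\in B(w_0,2\varepsilon)$, and this set lies in $V$ by (2.8). Hence $\|w_k-x^*\|\le\|F(w_k)\|\le(2/L)2^{-2^k}$. □

For fixed $\delta$, the region of quadratic convergence is thus reached after $O(1+\log(L/L_0))$ evaluations. The corresponding bound for the damped Newton method [14] is about $2hL/L_0$ steps.

We turn to optimality. Let $H$ be a separable infinite-dimensional real Hilbert space. Let $\mathcal F(h)$ consist of the $C^\infty$ maps $F:H\to H$ with everywhere invertible derivative such that

$$\|F(0)\|\le h,\qquad\|F'(x)^{-1}\|\le1,\qquad\|F'(x)-F'(0)\|\le\|x\|\quad(x\in H).$$

By the Hadamard–Lévy theorem, each such $F$ is a diffeomorphism with 1-Lipschitz inverse. In particular it has exactly one zero $x^*(F)$.

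A *deterministic method* starts from $z_0=0$ and chooses $z_{i+1}$ as an arbitrary function of the germs of $F$ at $z_0,\dots,z_i$. It may therefore use the values and all derivatives of $F$ at these points. The best worst-case error after $n$ evaluations is

$$E_n(h)=\inf_{\text{methods}}\ \sup_{F\in\mathcal F(h)}\|z_n-x^*(F)\|.$$

**Theorem 2.4.** *The following assertions hold.*

(a) *If $0<h<2$, then*
$$\frac h2\le\liminf_{n\to\infty}E_n(h)^{1/n}\le\limsup_{n\to\infty}E_n(h)^{1/n}\le\exp\Big(-\frac{(1-h/2)^5}{100}\Big).$$

(b) *$E_n(2)\to0$, but $E_n(2)^{1/n}\to1$.*

(c) *If $h>2$, there are $a,q>0$, depending on $h$, such that $E_n(h)\ge a(n+2)^{-q}$ for all $n$.*

(d) *There is an absolute constant $h_1$ such that $\inf_nE_n(h)>0$ for $h\ge h_1$.*

*Proof.* The upper bound in (a) follows from (2.4) and (2.5) with $\delta=1-h/2$, since $(\ln4)/128>1/100$.

For $F\in\mathcal F(2)$ and $\delta\in(0,1)$, apply Theorem 2.1 to $F-\delta F(0)$. After a number of evaluations depending only on $\delta$, it gives a point $z$ with $\|z-x^*(F)\|\le\|F(z)\|\le3\delta$. Hence $E_n(2)\to0$.

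Example 3.3 below shows that, for $s,\alpha\in(0,1)$,

$$E_n(h)\ge\alpha(1-s)^{\frac3\alpha+\frac12}\,s^{n+1}\qquad\text{whenever}\qquad\frac{3\alpha}{1-\alpha}+\frac{2s+\alpha}{(1-\alpha)^2}\le h. \tag{2.9}$$

If $h\le2$, every $s<h/2$ is admissible for some $\alpha$. This completes (a) and (b).

If $h>2$, one value of $\alpha$ works for all $s<1$. Taking $s=1-1/(n+2)$ gives $s^{n+1}\ge1/e$, and (c) follows.

Assertion (d) is proved in Example 3.5. □

## 3. Examples

The first example shows that the classical iterations do not reach the constant 2. The others prove the lower bounds in Theorem 2.4.

**Example 3.1.** Let $1<a<h$. Choose a smooth function $\phi$ supported in $(a,h)$, with $0\le\phi\le a$ and $\int\phi=h-a$. Define

$$F(x)=x-h+\int_0^x\phi\qquad(x\in\mathbb R).$$

Conditions (1.3) and (1.5) hold with $x_0=0$ and $\lambda=L_0=1$, and $|F(0)|=h$. Both Newton's method and the modified Newton method produce the sequence $0,h,a,h,a,\dots$.

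The next lemma removes all derivative information at finitely many points.

**Lemma 3.2.** *Let $b,c,R>0$, and let $p\in H$ satisfy $\|p\|=2R+bc$. Let $\Phi:H\to H$ be $C^\infty$, with $\Phi'(x)=I$ for $\|x-p\|\ge R$. Suppose that $\Phi'$ takes its values in the open set*

$$\mathcal N=\{T\text{ invertible}:\ \|T^{-1}\|<c,\ \|T-I\|<b\}.$$

*Then for every finite set $P\subset H$ there is $F\in\mathcal F(c\|\Phi(0)\|)$ such that*

$$F(x)=c\big(\Phi(z)+x-z\big)\quad\text{near each }z\in P. \tag{3.1}$$

*Proof.* Near points $z$ with $\|z-p\|>R$ we already have $\Phi(x)=\Phi(z)+x-z$. Around the other points of $P$ we modify $\Phi$ in small disjoint closed balls. Each ball lies in $U(p,2R)$ and contains only one point of $P$.

Fix such a point $z$. Put $T=\Phi'(z)$ and $\Delta(x)=\Phi(x)-\Phi(z)-T(x-z)$. Let $\chi$ be a smooth cutoff, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Replace $\Phi$ by

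$$\Phi(x)-\chi(\|x-z\|/r)\,\Delta(x).$$

On $U(z,r)$ the new derivative tends uniformly to $T$ as $r\to0$, so it lies in $\mathcal N$ for small $r$. On $U(z,r/2)$ the new map equals $\Phi(z)+T(x-z)$.

Following the original $\Phi'$ along a segment gives a smooth path $\Gamma:\mathbb R\to\mathcal N$ with $\Gamma=T$ on $(-\infty,0]$ and $\Gamma=I$ on $[1,\infty)$. For $0<\|x-z\|<r/2$ replace the map once more, by

$$\Phi(z)+\Gamma\Big(\tau\ln\frac{r}{4\|x-z\|}\Big)(x-z).$$

Its derivative is within $\tau\max\|\Gamma'\|$ of the compact set $\Gamma([0,1])$, so it lies in $\mathcal N$ for small $\tau>0$. Near $z$ the map equals $\Phi(z)+x-z$.

Let $F$ be $c$ times the resulting map. Then $\|F'(x)^{-1}\|\le1$ and $F(0)=c\Phi(0)$. Outside $U(p,2R)$ we have $F'(x)=cI=F'(0)$. Inside this ball, $\|F'(x)-F'(0)\|<bc\le\|x\|$. □

**Example 3.3.** We prove (2.9). Put

$$c=\frac1{1-\alpha},\qquad b=2s+\alpha,\qquad R=\alpha,\qquad\varepsilon=\alpha(1-s)^{3/\alpha},$$

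and fix $p$ with $\|p\|=2\alpha+bc$.

Let $(e_j)_{j\in\mathbb Z}$ be an orthonormal system, to be chosen later. Let $Z$ be the orthogonal operator with $Ze_j=e_{j+1}$ that is the identity on the orthogonal complement of the system. For $0\le\sigma<1$ put

$$Q_\sigma=(I-\sigma Z)(I-\sigma Z^{-1})^{-1}.$$

This is the function $(1-\sigma\zeta)/(1-\sigma\bar\zeta)$, $|\zeta|=1$, of the operator $Z$. Since $|1-\sigma\bar\zeta|\ge\max\{|\operatorname{Im}\zeta|,\,1-\sigma\}$, the spectral theorem shows that $Q_\sigma$ is orthogonal and

$$\|Q_\sigma-I\|\le2\sigma,\qquad\|\partial_\sigma Q_\sigma\|\le\frac2{1-\sigma}. \tag{3.2}$$

Choose a smooth function $\sigma:[0,\infty)\to[0,s]$ such that

$$\sigma=s\text{ on }[0,\varepsilon],\qquad\sigma=0\text{ on }[\alpha,\infty),\qquad|r\sigma'(r)|<\tfrac\alpha2\big(1-\sigma(r)\big).$$

This is possible because $\ln(1-\sigma)$, as a function of $\ln r$, only needs average slope $\alpha/3$ between $\varepsilon$ and $\alpha$. Define

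$$\Phi(x)=Q_{\sigma(\|x-p\|)}(x-p)-\varepsilon e_0 .$$

By (3.2), $\|\Phi'(x)-Q_{\sigma(\|x-p\|)}\|<\alpha$. Hence $\Phi$ satisfies the hypotheses of Lemma 3.2, and $c\|\Phi(0)\|\le c(3\alpha+bc)\le h$. It vanishes at

$$x^*=p+\varepsilon Q_s^{-1}e_0=p-\varepsilon se_{-1}+\varepsilon(1-s^2)\sum_{j\ge0}s^je_j. \tag{3.3}$$

Now fix a method. Choose the vectors $e_j$, $j\le0$, so that their span has infinite codimension. When the method produces $z_i$, choose a unit vector $e_{i+1}$ orthogonal to all earlier $e_j$ and to $z_0-p,\dots,z_i-p$. After $e_{n+1}$, choose the remaining $e_j$ orthogonal to $z_0-p,\dots,z_n-p$ as well. Thus

$$z_i-p\perp e_j\quad\text{for }j>i. \tag{3.4}$$

The vector $Q_\sigma e_j$ is a combination of the $e_k$ with $k\le j+1$, with coefficients independent of the system. By (3.4), $\Phi(z_i)$ is therefore determined as soon as $e_{i+1}$ has been chosen. At that moment we give the method the germ (3.1) at $z_i$, and it produces $z_{i+1}$.

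Lemma 3.2, with $P=\{z_0,\dots,z_n,x^*\}$, gives a map $F\in\mathcal F(h)$ that has exactly these germs and vanishes at $x^*$. By (3.3) and (3.4),

$$\|z_n-x^*\|\ge\varepsilon(1-s^2)\Big(\sum_{j>n}s^{2j}\Big)^{1/2}=\varepsilon\sqrt{1-s^2}\;s^{n+1}.$$

This proves (2.9).

For Theorem 2.4(d) we show the method the values of a map that has no approximate zero.

**Example 3.4.** *There is a bi-Lipschitz embedding $f:H\to H$ with $\|f(x)\|=\|x\|$ for all $x$ and $f(x)=x$ for $\|x\|\ge1$, and there is a point $y$ of norm $1/2$, such that*

$$\|f(x)-y\|\ge1/24\quad\text{for each }x\in H. \tag{3.5}$$

We overwrite an initial part of a function with a code from which that part can be recovered. Cutting a function at a level of its accumulated norm is familiar from constructions of Lipschitz retractions (see [6]).

Identify $H$ with $L^2((0,1);G)$, where $G=\ell_2$ has norm $|\cdot|$ and unit sphere $\Sigma$. By Benyamini and Sternfeld [3], there are a point $e\in\Sigma$ and a Lipschitz map $\eta:[0,1]\times\Sigma\to\Sigma$ with $\eta(0,\omega)=e$ and $\eta(1,\omega)=\omega$.

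Let $\jmath:H\to e^\perp\subset G$ be a linear isometry. The map

$$\nu(u)=\frac{e+\jmath u}{\sqrt{1+\|u\|^2}}\in\Sigma$$

is bi-Lipschitz on $\{\|u\|\le4\}$. For $\tau\ge0$, $\omega\in\Sigma$ and $\|u\|\le4$, define the Lipschitz map

$$\Omega(\tau,\omega,u)=\begin{cases}\nu(u),&\tau\le1,\\ \nu((2-\tau)u),&1\le\tau\le2,\\ \eta(\tau-2,\omega),&2\le\tau\le3,\\ \omega,&\tau\ge3.\end{cases}$$

Let $\chi$ equal 1 on $[0,3]$, equal 0 on $[4,\infty)$, and be affine in between.

For $x\in H$ put $d=\frac15\min\{\|x\|,\max(0,1-\|x\|)\}$. If $d=0$, let $f(x)=x$. Otherwise put

$$\tau(s)=\frac{\|x1_{(0,s)}\|}{d},\qquad u=\frac{\chi(\tau)\,x}{d},\qquad f(x)(s)=|x(s)|\,\Omega\Big(\tau(s),\frac{x(s)}{|x(s)|},u\Big),$$

with $f(x)(s)=0$ where $x(s)=0$. For $0\le a\le5$ we have $\|x1_{\{\tau\le a\}}\|=ad$, so $\|u\|\le4$. Moreover,

$$|f(x)|=|x|\ \text{pointwise},\qquad\|f(x)-x\|\le6d,\qquad x=(1-\chi(\tau))f(x)+du. \tag{3.6}$$

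*The map is bi-Lipschitz.* Take $x,x'\in H$, and mark the quantities belonging to $x'$ with primes. Let $\varepsilon$ be the smaller of $\|x-x'\|$ and $\|f(x)-f(x')\|$. We show that the larger is at most $C\varepsilon$, where $C$ denotes absolute constants.

By (3.6), the functions $|x|$ and $|x'|$ differ by at most $\varepsilon$ in $L^2$. Hence $|d-d'|\le\varepsilon$. Assume that $d\ge d'$. If $d\le20\varepsilon$, the second relation in (3.6) suffices.

Let $d>20\varepsilon$. Then $d'\ge19d/20$ and $|d\tau-d'\tau'|\le\varepsilon$. On the set $A=\{\min(\tau,\tau')\le4\}$ this gives

$$|\tau-\tau'|\le6\varepsilon/d<1/2 .$$

In particular, $\|x1_A\|$ and $\|x'1_A\|$ are at most $5d$. Outside $A$, neither function is changed by $f$, and $\chi(\tau)=\chi(\tau')=0$.

Suppose that $\varepsilon=\|x-x'\|$. The definition of $u$ gives $\|u-u'\|\le C\varepsilon/d$. Since $\Omega$ is Lipschitz, we have pointwise

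$$|f(x)-f(x')|\le C|x-x'|+C|x|\,1_A\big(|\tau-\tau'|+\|u-u'\|\big).$$

Hence $\|f(x)-f(x')\|\le C\varepsilon$.

Suppose instead that $\varepsilon=\|f(x)-f(x')\|$. On $\{\tau\le1/2\}$ we have $\tau'\le1$, so there

$$|x|\big(\nu(u)-\nu(u')\big)=f(x)-f(x')-(|x|-|x'|)\nu(u').$$

Taking norms gives $\frac d2|\nu(u)-\nu(u')|\le2\varepsilon$. Thus $\|u-u'\|\le C\varepsilon/d$, and the last relation in (3.6) gives $\|x-x'\|\le C\varepsilon$.

*The range misses a ball.* Let $y$ be the constant function $-e/2$, and suppose that $\|f(x)-y\|<1/24$. Then

$$d>\frac{11}{120},\qquad\|x1_{(0,1/100)}\|\le\frac1{20}+\frac1{24}=\frac{11}{120}.$$

So $\tau\le1$ on $(0,1/100)$, and $\langle f(x)(s),e\rangle\ge0$ there. This forces $\|f(x)-y\|\ge1/20$, a contradiction. Hence (3.5) holds.

**Example 3.5.** We prove Theorem 2.4(d). Let $f$ and $y$ be as in Example 3.4. We first claim that there is an absolute constant $M$ with the following property. For every finite set $P\subset H$ there is a $C^\infty$ diffeomorphism $\Psi$ of $H$ such that

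$$\Psi=f\text{ on }P,\qquad\Psi(x)=x\text{ for }\|x\|\ge4,\qquad\|\Psi'\|<M,\quad\|\Psi'^{-1}\|<M. \tag{3.7}$$

The proof uses shears in extra dimensions, as in [11]. Let $H_1$ be the span of $P\cup f(P)$, let $\pi$ be the orthogonal projection onto $H_1$, and let $\iota:H_1\to H_1^\perp$ be a linear isometry. There are smooth maps $a_1,a_2:H_1\to H_1$, bounded by 3 and with Lipschitz constants independent of $P$, such that

$$a_1(w)=a_2(f(w))=f(w)-w\qquad(w\in P).$$

To obtain them, apply Kirszbraun's extension theorem, project onto the ball of radius 2, and mollify. Then correct the finitely many prescribed values by small bump functions.

Let $\kappa$ be a smooth radial cutoff, equal to 1 for $\|x\|\le3$ and to 0 for $\|x\|\ge4$. The vector fields

$$\kappa(x)\,\iota a_1(\pi x),\qquad\kappa(x)\,\iota^*x,\qquad-\kappa(x)\,\iota a_2(\pi x)$$

have Lipschitz constants independent of $P$. Let $\Psi$ be obtained by applying their time-one flows in this order. Gronwall's inequality gives the derivative bounds in (3.7).

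Let $w\in P$. If $\|w\|\ge1$, all three fields vanish at $w$. Otherwise put $v=f(w)-w$. The flows move $w$ along the segments

$$w\ \to\ w+\iota v\ \to\ f(w)+\iota v\ \to\ f(w),$$

on which $\kappa=1$. This proves the claim.

Now put $c=M$, $b=M+1$ and $R=4$, and fix $p$ with $\|p\|=8+bc$. Run any method, answering at $z_i$ with the germ of

$$x\mapsto M\big(f(z_i-p)-y+x-z_i\big).$$

Apply (3.7) to the set $\{z_0-p,\dots,z_n-p\}$, and then apply Lemma 3.2 to $\Phi(x)=\Psi(x-p)-y$ and the points $z_0,\dots,z_n$. We obtain a map $F\in\mathcal F(h_1)$ with these germs, where $h_1=M(\|p\|+1)$ does not depend on $n$.

By (3.5), $\|F(z_n)\|\ge M/24$. The construction in Lemma 3.2 gives $\|F'\|\le c(1+b)=M(M+2)$. Therefore

$$E_n(h_1)\ge\frac1{24(M+2)}\quad\text{for each }n.$$

Since $E_n(h)$ is nondecreasing in $h$, this completes the proof of Theorem 2.4.

**Remark 3.6.** The lower bounds concern deterministic methods and rates that are uniform over $\mathcal F(h)$. The hard map depends on the method and on $n$. We have not determined the exact best rate for $h<2$, nor whether $E_n(h)\to0$ for some $h>2$.
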